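\documentclass[prx,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\eg}{\epsilon_{\mathrm g}}
\newcommand{\et}{\epsilon_{\mathrm t}}
\newcommand{\eR}{\epsilon^{\mathrm R}}
\newcommand{\gap}{\Delta\epsilon}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\Nl}{N_{\mathrm{learn}}}

\begin{document}

\title{Universal lower bound for the generalisation gap of deep neural networks at global minima of a regularised loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A deep neural network (DNN) generalises if what it retains about its training set can be compressed. Here we prove a converse for global minimisers of a regularised training loss, with any architecture, regulariser, data distribution and dataset size $P$. For a bounded loss, the average generalisation gap satisfies $\gap^2\ge(2/P)\int R(q)\,dq$. The function $R$ is the rate-distortion function of the centred loss of the trained network on unseen data, and the integral starts at a cutoff proportional to $\gap$. The constant is optimal: quenched features models that obey the mean field formula for the gap attain it asymptotically. For losses in $[0,1]$, a multiscale description length determines the gap from above and from below, up to universal constants. Finally, for Gaussian teachers with Gaussian label noise and quadratic loss, the mean field formula is a lower bound to leading order, once the last layer width is replaced by the number of teacher modes that the network has learnt. This last result is for uniformly bounded modes, far fewer in number than $P/\ln P$.
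\end{abstract}

\maketitle

\section{Introduction}

Deep neural networks (DNNs) usually have enough parameters to memorise their training data \cite{zhang}, and yet their test and training errors are often close. The number of weights does not set the size of this generalisation gap, and a basic task for theory is to identify the quantity that does.

Statistical physics has suggested a simple candidate. For regression on $N$ quenched features with $P\gg N$ examples, replica theory gives the gap
\begin{equation}
\gap\simeq 2\eR N/P,
\label{mf}
\end{equation}
where $\eR$ is the error of the best predictor in the model. Ariosto \emph{et al.}\ \cite{ariosto} applied this formula to the last layer of a DNN, of width $\Nout$. They proposed that every fully trained network obeys $\gap\le 2T\Nout/P$, with $T$ the mean square label. That step treats the trained features as independent of the training set. It leaves open what part of Eq.~\eqref{mf} is universal, and what replaces $N$ when the features are learnt.

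On the mathematical side, a long line of work bounds the gap from above by a description length. It runs from Occam's razor \cite{blumer} to mutual information \cite{xu} and its chained \cite{asadi}, conditional \cite{steinke,wangmao} and lossy \cite{sefidgaran} refinements. These results show that compression is sufficient. Its necessity is much less clear. Lossless information measures can be large on problems where regularised training generalises well \cite{haghifam,livni,attias}, although lossy compression repairs some of these examples \cite{sefidgaran2}. Tight information formulas are known for special rules, such as Gibbs sampling \cite{aminian} and interpolating classifiers \cite{loo}. The classical converses to Occam's razor \cite{board,david} concern the worst case over a class, and construct a new learner.

The present work proves a converse for the given learner on the given distribution. The learner is assumed to minimise the training loss plus a regulariser, and any optimisation error enters the bounds additively. Neither convexity nor smoothness is needed. There are three results.

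(i) For bounded losses, the gap is bounded below in terms of the area under a rate-distortion curve (Theorem~\ref{lower}). The constant is sharp, and Eq.~\eqref{mf} is a case of asymptotic equality.

(ii) For losses in $[0,1]$, the gap equals $\Neff/P$ up to universal constants, where $\Neff$ is a description length integrated over all resolutions (Theorem~\ref{twosided}).

(iii) For a random teacher with Gaussian label noise of variance $\sigma^2$, each of a moderate number of learnt modes costs at least about $2\sigma^2/P$ of gap, whatever the architecture (Theorem~\ref{teacher}).

The closest earlier work concerns the largest mean of a random process at a random index with prescribed law, a functional that goes back to Fernique \cite{talagrand}. Liu \cite{liu} expressed it as a rate-distortion integral for Gaussian processes and derived upper bounds for learning. Liu and Zadik \cite{liuzadik} treated Bernoulli processes. Our starting point is that regularised training \emph{attains} this maximum for its own output law. Result (ii) combines that observation with the Bernoulli theorem \cite{bednorz}. Results (i) and (iii) come from explicit constructions of artificial training sets.

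\section{Generalisation gap and the law of the trained network}

The training set $\T=(z_1,\dots,z_P)$ consists of independent examples with law $\rho$. A network with parameters $\vartheta$ incurs a loss $\ell(\vartheta,z)\ge0$. For regression, $z=(\mathbf x,y)$ and $\ell=(y-f_\vartheta(\mathbf x))^2$, but the loss is arbitrary until Sec.~\ref{ts}. All spaces are standard Borel and all maps measurable. We write
\[
L_\T(\vartheta)=\frac1P\sum_{\mu=1}^P\ell(\vartheta,z_\mu),\qquad
L(\vartheta)=\int\ell(\vartheta,z)\,d\rho(z).
\]
A training rule, possibly randomised, maps $\T$ to parameters $\vartheta^*$. Its average errors and its gap are
\[
\eg=\E L(\vartheta^*),\quad \et=\E L_\T(\vartheta^*),\quad \gap=\eg-\et .
\]

We call the network \emph{fully trained with tolerance $\eta$} if there are a regulariser $\Omega(\vartheta)\in[0,\infty]$ and an error $e(\T,\vartheta^*)\ge0$ of mean $\eta$ such that, almost surely,
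\begin{equation}
L_\T(\vartheta^*)+\Omega(\vartheta^*)\le L_\T(\vartheta)+\Omega(\vartheta)+e
\quad\text{for all }\vartheta .
\label{opt}
\end{equation}
We assume that $\eg$, $\et$, $\eta$ and $\E\Omega(\vartheta^*)$ are finite. Global minimisers have $\eta=0$. The regulariser may depend on $P$ but not on $\T$, and is otherwise arbitrary. It can describe weight decay, a hard constraint or an implicit bias, and it need not be known.

\begin{lemma}[Exchange of datasets]\label{exchange}
Assume Eq.~\eqref{opt}. Let $(\T',\vartheta')$ be any random pair such that $\T'$ has the law of $\T$ and $\vartheta'$ has the law of $\vartheta^*$. Then $\E L_{\T'}(\vartheta')\ge\et-\eta$. This holds for any law of $\T$, independent or not.
\end{lemma}

\begin{proof}
Train on $\T'$, obtaining $\vartheta''$, and apply Eq.~\eqref{opt} with competitor $\vartheta'$. The pair $(\T',\vartheta'')$ has the law of $(\T,\vartheta^*)$. On averaging, the terms $\E\Omega(\vartheta'')$ and $\E\Omega(\vartheta')$ cancel.
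\end{proof}

This is the easy direction of duality in optimal transport \cite{villani}. For $\eta=0$ it gives the identity
\begin{equation}
\gap=\max_{(\T',\vartheta')}\E\left[L(\vartheta')-L_{\T'}(\vartheta')\right],
\label{identity}
\end{equation}
where the maximum is over the pairs in the lemma. The regulariser has disappeared, and the law of the trained network alone fixes the gap. To bound the gap from below we may first draw a trained network, and then plant a dataset that it fits well. The planted dataset must have the correct law once the network is averaged out.

\section{Generalisation gap of fully trained DNNs}

\subsection{A sharp lower bound}

Let $g_\vartheta(z)=\ell(\vartheta,z)-L(\vartheta)$ be the centred loss, regarded as an element of $L^2(\rho)$ with norm $\|\cdot\|$. It records which unseen examples the network finds easy and which it finds hard. Its rate-distortion function is
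\begin{equation}
R(q)=\inf\left\{I(\vartheta^*;U):\ \E\|g_{\vartheta^*}-U\|^2\le q\right\}.
\end{equation}
Here $I$ is mutual information in nats, and $U$ ranges over random elements of $L^2(\rho)$ jointly distributed with $\vartheta^*$. This is Shannon's description length at mean square accuracy $q$ \cite{cover}. The code may depend on $\rho$ and on the training rule, so only the variation between training runs is counted.

\begin{theorem}\label{lower}
Let the network be fully trained with tolerance $\eta$, and put $\Gamma=\gap+\eta$. Suppose that the loss is bounded, and that $|g_\vartheta(z)-g_{\vartheta'}(z)|\le M$ for all $z$ and all possible outputs $\vartheta,\vartheta'$, where $M>0$. Then $\Gamma\ge0$ and, for every $P$,
\begin{equation}
\Gamma^2\ \ge\ \frac2P\int_{M\Gamma}^{\infty}R(q)\,dq .
\label{main}
\end{equation}
\end{theorem}

The proof is in appendix \ref{AppA}. It plants one example at a time, tilting $\rho$ towards points on which the hidden network does better than an observer of the previous examples would expect. The tilt averages to zero, so the planted examples are independent with law $\rho$. Each one gives an advantage proportional to the observer's remaining uncertainty, and reveals a controlled amount of information. A network that is hard to describe can sustain this advantage for all $P$ steps.

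Since $R$ is nonincreasing, Eq.~\eqref{main} implies
\begin{equation}
R(q)\le\frac{P\,\Gamma^2}{2(q-M\Gamma)}\qquad(q>M\Gamma).
\end{equation}
For losses in $[0,1]$ one may take $M=2$. A global minimiser with gap $\gap>0$ then has $R(4\gap)\le P\gap/4$, regardless of its number of weights.

\subsection{Matching upper and lower bounds}

A network can also memorise isolated training points, which $L^2(\rho)$ does not see. To include this effect we use the paired samples of Ref.~\cite{steinke} and the loss differences of Ref.~\cite{wangmao}. Draw a pool $Z=(z_\mu^+,z_\mu^-)_{\mu\le P}$ of $2P$ independent examples and independent uniform signs $s_\mu$. Train on $(z_\mu^{s_\mu})_{\mu\le P}$ and record
\begin{equation}
X_\mu=\ell(\vartheta^*,z_\mu^-)-\ell(\vartheta^*,z_\mu^+).
\end{equation}
Let $\nu_Z$ be the law of the vector $X$ given the pool.

For a vector $X$ with law $\nu$ on $[-1,1]^P$ and a resolution $\tau>0$, define
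\begin{align}
d_\tau(x,u)&=\sum_\mu\min\{1,(x_\mu-u_\mu)^2/\tau^2\},\nonumber\\
G_\nu(\tau)&=\inf_U\left[I(X;U)+\E\,d_\tau(X,U)\right].
\end{align}
Thus $G_\nu(\tau)$ is the cost of describing $X$ at resolution $\tau$, when any coordinate may be abandoned at unit price. The effective size of the network is
\begin{equation}
\Neff=\E\int_0^\infty G_{\nu_Z}(\tau)\,d\tau .
\end{equation}
It depends only on the distribution of the recorded vectors, and not on which choice of signs produced each vector.

\begin{theorem}\label{twosided}
There is a universal constant $c>0$ with the following property. For every loss with values in $[0,1]$, every $\rho$ and $P$, and every network fully trained with tolerance $\eta$,
\begin{equation}
c\,\frac{\Neff}{P}-2\eta\ \le\ \gap\ \le\ 24\,\frac{\Neff}{P}.
\label{both}
\end{equation}
The upper bound holds for every training rule.
\end{theorem}

The proof is in appendix \ref{AppB}. The upper bound is a chained information bound in the spirit of Ref.~\cite{asadi}. The lower bound says that, for global minimisers, no other bound can improve on it by more than a universal factor, on any problem. Some optimality assumption is needed: a rule that ignores the data and returns a random function has zero gap, while $\Neff$ can be of order $P$.

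Taking $U=0$ shows that $G_\nu(\tau)\le P\min\{1,\tau^{-2}\}$, and $G_\nu$ is nonincreasing. Dominated convergence then gives a simple criterion. Along any sequence of problems with $\eta\to0$, the gap vanishes \emph{if and only if} $\E\,G_{\nu_Z}(\tau)=o(P)$ for every fixed $\tau>0$. The architecture, the regulariser and the distribution may all change along the sequence.

\section{The teacher-student scenario}\label{ts}

\subsection{Quenched features models}

We now take the quadratic loss. The next statement treats a noiseless teacher whose residual has constant modulus, a case in which Eq.~\eqref{mf} needs no Gaussian approximation.

\begin{proposition}\label{quenched}
Let $\pmb\phi$ be a bounded feature map into $\mathbb R^N$ with $\E\,\pmb\phi\pmb\phi^{\top}$ equal to the identity. Let $y=\mathbf v_0\cdot\pmb\phi(\mathbf x)+r(\mathbf x)$, with $\E\,r\pmb\phi=0$ and $r^2\equiv\eR>0$. Train $f=\mathbf v\cdot\pmb\phi$ by least squares on the ball $|\mathbf v-\mathbf v_0|\le P^{-1/4}$. As $P\to\infty$,
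\[
P\gap\to2\eR N .
\]
One can take $M=O(P^{-1/4})$ in Theorem~\ref{lower}, and the ratio of the two sides of Eq.~\eqref{main} then tends to $1$.
\end{proposition}

The constraint is inactive with probability tending to one, and serves to make $M$ small. The proof is in appendix \ref{AppC}. The factor $2$ in Eq.~\eqref{main} therefore cannot be increased. These quenched models have, asymptotically, the smallest gap that their rate-distortion curve allows.

The proposition also shows that the last layer width cannot bound the gap for all architectures. Take uniform inputs on $\{\pm1\}^D$, the teacher $y=x_1x_2$, and the linear network $f=\sum_{\alpha\le\Nout}v_\alpha W_\alpha\cdot\mathbf x$ under the constraint $\|f\|\le P^{-1/4}$. Here $T=\eR=1$ and $\gap\simeq2D/P$, which exceeds $2T\Nout/P$ whenever $D>\Nout$.

\subsection{Networks that learn many teacher modes}

With label noise, the same obstruction appears for every architecture. Let $\psi_1,\dots,\psi_K$ be orthonormal under the input distribution, with $\sum_a\psi_a(\mathbf x)^2\le B$ for all $\mathbf x$. Consider the labels
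\begin{equation}
y=f_{\mathrm T}(\mathbf x)+\sigma\xi,\qquad
f_{\mathrm T}=f_0+\sum_{a=1}^K\beta_a\psi_a .
\label{model}
\end{equation}
The function $f_0$ is fixed and square integrable, $\sigma>0$, and $\xi$ is independent standard Gaussian noise. The coefficients $\beta_a$ are independent centred Gaussians with variances $\lambda_a>0$. The training rule sees only $\T$, and all errors are now also averaged over the teacher. For the trained function $f^*$, define
\begin{equation}
\Nl=\sum_{a=1}^K\frac{\E\left[\beta_a\langle f^*,\psi_a\rangle\right]}{\lambda_a},
\end{equation}
with the scalar product taken under the input distribution. A mode contributes $1$ if the network reproduces it, and $0$ if the network ignores it.

\begin{theorem}\label{teacher}
In the model \eqref{model}, let the network be fully trained with tolerance $\eta$ for the quadratic loss. If $0<\delta\le1$, $P\ge2$ and $B\le\delta^2P/(30\ln P)$, then
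\begin{equation}
\gap+\eta\ \ge\ \frac{2\sigma^2\Nl}{(1+\delta)P}-\frac{\sigma\sqrt{\eg}}{P^4}.
\end{equation}
\end{theorem}

The proof is in appendix \ref{AppC}. For uniformly bounded modes, $B=O(K)$, and one can let $\delta\to0$ whenever $K\ll P/\ln P$. The leading term is then Eq.~\eqref{mf} with $\eR=\sigma^2$ and $N=\Nl$. To leading order, a global minimiser can obey $\gap\le2T\Nout/P$ only by learning at most $(T/\sigma^2)\Nout$ modes.

Covariance penalties \cite{efron} give related identities when the test inputs coincide with the training inputs, and Ref.~\cite{cheng} shows that accurate linear predictors must overfit. Theorem~\ref{teacher} concerns fresh inputs and arbitrary functions, whose values on the training set are not determined by their behaviour in $L^2$.

\section{Discussion and Future Perspectives}

For global minimisers of a regularised bounded loss, generalisation and compression are equivalent, in the quantitative sense of Eq.~\eqref{both}. The quantity that replaces $\eR N$ in the mean field formula is, up to constants, the description length $\Neff$. The mean field formula itself keeps a universal role, as a case of equality in a lower bound.

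The results have four limitations. (i) The lower bounds are informative only when $\eta$ is at most of the order of the gap. We have not shown that gradient descent on a nonconvex network satisfies Eq.~\eqref{opt} with such a tolerance for some regulariser. (ii) All statements concern averages over training sets. (iii) Both $R$ and $\Neff$ depend on the data distribution and on the rule, so they are not certificates computable from one sample. Ref.~\cite{gastpar} discusses the limits of such certificates. (iv) Theorem~\ref{twosided} does not say which architectures have a small $\Neff$ on natural data.

The first point suggests an experiment. Train networks on several independent datasets, and reassign the networks to the datasets by any permutation. If Eq.~\eqref{opt} holds with $\eta=0$, no reassignment can lower the total training loss, whatever the regulariser. Measuring the violations would test how far the present theory describes practical training.

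\appendix

\section{Planting a training set}\label{AppA}

We prove Theorem~\ref{lower}. Lemma~\ref{exchange}, applied to an independent pair, gives $\Gamma\ge0$. Fix $\gamma>\Gamma$ and draw $\vartheta$ with the law of $\vartheta^*$.

\subsection*{Construction}

Suppose that $z'_1,\dots,z'_i$ have been generated, with $0\le i<P$. Put
\[
\bar g_i(z)=\E[g_\vartheta(z)\mid z'_1,\dots,z'_i],\qquad
q_i=\E\|g_\vartheta-\bar g_i\|^2 .
\]
The numbers $q_i$ are deterministic. Let $n$ be the first index with $q_n\le M\gamma$, and set $n=P$ if there is none below $P$. Put $t_i=\gamma/q_i$ for $i<n$, and $t_i=0$ otherwise. Given $\vartheta$ and the past, draw $z'_{i+1}$ with density
\begin{equation}
1+u_i(z),\qquad u_i=-t_i(g_\vartheta-\bar g_i),
\end{equation}
with respect to $\rho$. This is a probability density, because $|u_i|\le t_iM<1$ and $\int u_i\,d\rho=0$.

The conditional mean of $u_i(z)$ given the past examples is zero. Hence $z'_{i+1}$ has law $\rho$ given the past examples, and $\T'=(z'_1,\dots,z'_P)$ has the law of $\T$.

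\subsection*{Advantage and information}

For $i<n$, orthogonality of conditional expectations gives
\[
\E[L(\vartheta)-\ell(\vartheta,z'_{i+1})]
=t_i\,\E\langle g_\vartheta,g_\vartheta-\bar g_i\rangle=t_iq_i=\gamma .
\]
If $n=P$, then $\E L_{\T'}(\vartheta)=\eg-\gamma<\et-\eta$, which contradicts Lemma~\ref{exchange}. Thus $n<P$ and $q_n\le M\gamma$.

For $|u|\le a<1$, Taylor's formula gives
\[
(1+u)\ln(1+u)\le u+\frac{u^2}{2(1-a)} .
\]
For $i<n$, the information $J_i=I(\vartheta;z'_{i+1}\mid z'_1,\dots,z'_i)$ therefore satisfies
\begin{equation}
\begin{split}
J_i&=\E\int(1+u_i)\ln(1+u_i)\,d\rho\\
&\le\frac{t_i^2q_i}{2(1-t_iM)}=\frac{\gamma^2}{2(q_i-M\gamma)} .
\end{split}
\label{info}
\end{equation}

Given $q\ge M\gamma$, let $k\le n$ be the first index with $q_k\le q$. Then $U=\bar g_k$ is admissible in the definition of $R(q)$. Data processing and the chain rule yield
\[
R(q)\le\sum_{i<k}J_i\le\sum_{i<n}J_i\,\mathbf 1\{q_i>q\}.
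\]
Integrating and using Eq.~\eqref{info},
\[
\int_{M\gamma}^\infty R(q)\,dq\le\sum_{i<n}J_i(q_i-M\gamma)\le\frac{P\gamma^2}{2}.
\]
Monotone convergence as $\gamma\downarrow\Gamma$ proves the theorem. \qed

Subtracting the posterior mean is the device behind the innovation process of filtering theory \cite{kailath}. Here it is used to keep the planted examples exactly independent.

\section{Proof of the two-sided bound}\label{AppB}

For a law $\nu$ on $[-1,1]^P$, let
\[
b(\nu)=\sup\E[s\cdot X],\qquad
\mathcal N(\nu)=\int_0^\infty G_\nu(\tau)\,d\tau .
\]
The supremum is over all couplings of $X\sim\nu$ with a uniform sign vector $s$.

\begin{lemma}\label{bern}
There is a universal constant $C$ such that $b(\nu)\le24\,\mathcal N(\nu)$ and $\mathcal N(\nu)\le C\,b(\nu)$.
\end{lemma}

This is the Bernoulli theorem for a prescribed law, for which see Ref.~\cite{liuzadik}, and we claim no novelty for it. We include a derivation from the theorem of Bednorz and Lata{\l}a, using the lifting method of Ref.~\cite{liu}.

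We first record a continuity property. Let $W_1$ be the transport distance for the $\ell^1$ norm. Gluing couplings shows that $b$ is $1$-Lipschitz for $W_1$. If $X$ is coupled to $X'$ and $U$ is generated from $X'$, then $I(X;U)\le I(X';U)$. Since $d_\tau$ is $(2/\tau)$-Lipschitz in its first argument, $G_\nu(\tau)$ is $(2/\tau)$-Lipschitz in $\nu$. In particular, the averages over $Z$ are well defined.

\subsection*{From the lemma to Theorem~\ref{twosided}}

The quantity $s_\mu X_\mu$ is the loss on the unused member of a pair minus the loss on the used one. Therefore
\[
P\gap=\E[s\cdot X]\le\E\,b(\nu_Z)\le24\Neff .
\]

For the converse, fix the pool and write
\[
L_\T(\vartheta)=A(\vartheta)-\frac{s\cdot X(\vartheta)}{2P},
\]
where $A(\vartheta)$ is the average loss over the pool. Any coupling of a uniform $s'$ with $X'\sim\nu_Z$ extends, by gluing, to a coupling of $s'$ with parameters $\vartheta'$. These have the conditional law of $\vartheta^*$ and satisfy $X'=X(\vartheta')$. Apply Lemma~\ref{exchange} conditionally on $Z$. The means of $A$ cancel, so
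\[
b(\nu_Z)\le\E[s\cdot X\mid Z]+2P\,\E[e\mid Z]
\]
almost surely. Averaging gives $\Neff\le CP(\gap+2\eta)$. \qed

\subsection*{Upper bound on $b$}

For any bounded random vector $W$ and any $\lambda>0$, the variational formula for relative entropy gives
\begin{equation}
\E[s\cdot W]\le\frac{I(s;W)}{\lambda}+\frac\lambda2\,\E|W|^2 .
\label{dv}
\end{equation}
Indeed, $\exp(\lambda s\cdot W-\lambda^2|W|^2/2)$ has mean at most one when $s$ is independent of $W$.

Fix a coupling of $s$ and $X$, and a number $\varepsilon>0$. For $j\in\mathbb Z$ let $\tau_j=2^{-j}$. Choose $U_j$ such that $I_j=I(X;U_j)$ and $D_j=\E\,d_{\tau_j}(X,U_j)$ satisfy
\[
F_j:=I_j+D_j\le G_\nu(\tau_j)+\varepsilon4^{-|j|}.
\]
By clipping we may assume $U_j\in[-1,1]^P$. Take the $U_j$ conditionally independent of each other and of $s$, given $X$.

Fix $j_0\le-1$. For $j>j_0$, let $W_j$ be $U_j-U_{j-1}$ with each coordinate clipped to $[-3\tau_j,3\tau_j]$. Define $Y$ by
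\[
X=U_{j_0}+\sum_{j>j_0}W_j+Y .
\]
Call $\mu$ bad at level $j$ if $|X_\mu-U_{j,\mu}|>\tau_j$. No coordinate is bad at level $j_0$, and no clipping occurs before the first bad level. If $\mu$ is never bad, then $Y_\mu=0$. If it is first bad at level $j$, then
\[
|Y_\mu|\le\tau_{j-1}+\sum_{i\ge j}3\tau_i=8\tau_j .
\]
The mean number of bad coordinates at level $j$ is at most $D_j$. Hence $\E|Y|_1\le8\sum_j\tau_jD_j$.

Considering separately the coordinates that are bad at level $j$ or $j-1$ and those that are not, we find
\[
\E|W_j|^2\le9\tau_j^2(D_j+D_{j-1}).
\]
Conditional independence gives $I(s;W_j)\le I_j+I_{j-1}$. Eq.~\eqref{dv} with $\lambda=1/(2\tau_j)$ then yields
\[
\E[s\cdot W_j]\le\tfrac94\,\tau_j(F_j+F_{j-1}).
\]
It also yields $\E[s\cdot U_{j_0}]\le\sqrt{2PI_{j_0}}$. This tends to zero as $j_0\to-\infty$, because $G_\nu(\tau)\le P/\tau^2$. Summing,
\[
\E[s\cdot X]\le\left(8+\tfrac{27}{8}\right)\sum_j\tau_jF_j\le12\sum_j\tau_jF_j .
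\]
Finally, $\tau_jG_\nu(\tau_j)\le2\int_{\tau_j/2}^{\tau_j}G_\nu$. Letting $\varepsilon\to0$ proves $b\le24\,\mathcal N$.

\subsection*{Lower bound on $b$}

We use the Bednorz--Lata{\l}a theorem \cite{bednorz}, combined with Talagrand's majorising measure theorem \cite{talagrand}, in the following form. There is a universal constant $C_0$ such that, for every finite $V\subset\mathbb R^m$ with $w(V)=\E\max_{x\in V}s\cdot x$, there are sets $A_k\subset\mathbb R^m$ with $1\le|A_k|\le2^{2^k}$ for $k\ge0$, and a decomposition $x=x'+x''$ of each $x\in V$, satisfying
\begin{equation}
|x'|_1\le C_0w(V),\qquad \sum_{k\ge0}2^{k/2}a_k(x)\le C_0w(V).
\label{bl}
\end{equation}
Here $a_k(x)$ is the Euclidean distance from $x''$ to $A_k$.

Suppose first that $\nu$ has finite support and rational weights. For $n$ a multiple of their denominators, let $V\subset\mathbb R^{nP}$ consist of the sequences $(x^1,\dots,x^n)$ with empirical distribution $\nu$. Choose a maximiser of $s\cdot x$ over $V$, and look at a uniformly random block of $s$ and of the maximiser. This gives a coupling of uniform signs with $\nu$, so
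\begin{equation}
w(V)\le n\,b(\nu).
\label{lift}
\end{equation}

Let $\mathbf X$ be uniform on $V$ and fix $\tau>0$. Let $k_*$ be the smallest $k$ with $a_k(\mathbf X)\le\tau2^{k/2}$. Let $\mathbf U$ be a nearest point to $\mathbf X''$ in $A_{k_*}$. Giving weight $2^{-k-1}2^{-2^k}$ to each point of $A_k$ bounds the entropy by $H(\mathbf U)\le2\,\E\,2^{k_*}$. Moreover,
\[
d_\tau(\mathbf X,\mathbf U)\le2d_\tau(\mathbf X',0)+2\cdot2^{k_*}.
\]

Each block $X^a$ of $\mathbf X$ has law $\nu$, and Stirling's formula gives $nH(\nu)-\ln|V|=O(\ln n)$. Subadditivity of conditional entropy implies
\[
\sum_{a=1}^nI(X^a;U^a)\le I(\mathbf X;\mathbf U)+O(\ln n).
\]
Since $I(\mathbf X;\mathbf U)\le H(\mathbf U)$, we obtain, uniformly in $\tau$,
\begin{equation}
nG_\nu(\tau)\le4\,\E\,2^{k_*}+2\,\E\,d_\tau(\mathbf X',0)+O(\ln n).
\label{single}
\end{equation}
By the minimality of $k_*$,
\[
2^{k_*}\le1+2\sum_{k\ge0}2^k\,\mathbf 1\{\tau<2^{-k/2}a_k(\mathbf X)\}.
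\]
Also, $\int_0^\infty d_\tau(x,0)\,d\tau=2|x|_1$. Integrate Eq.~\eqref{single} over $0<\tau<\tau_0$ and use Eqs.~\eqref{bl} and \eqref{lift}:
\[
n\int_0^{\tau_0}G_\nu(\tau)\,d\tau\le12C_0\,n\,b(\nu)+\tau_0\,O(\ln n).
\]
Divide by $n$, let $n\to\infty$, and then let $\tau_0\to\infty$. This gives $\mathcal N(\nu)\le12C_0\,b(\nu)$.

Every law on $[-1,1]^P$ is a $W_1$ limit of laws of this kind. The continuity property and Fatou's lemma extend the inequality to all $\nu$. \qed

\section{Teacher-student calculations}\label{AppC}

\subsection*{Proof of Proposition~\ref{quenched}}

Write $\mathbf w=\mathbf v^*-\mathbf v_0$. Let $\mathbf m$ and $\hat\Phi$ be the training averages of $r\pmb\phi$ and $\pmb\phi\pmb\phi^\top$. Then
\begin{align*}
g_{\vartheta^*}&=-2r\,\mathbf w\cdot\pmb\phi+(\mathbf w\cdot\pmb\phi)^2-|\mathbf w|^2,\\
\gap&=\E\left[2\mathbf w\cdot\mathbf m+\mathbf w^\top(\mathbb I-\hat\Phi)\mathbf w\right].
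\end{align*}
In particular, we can take $M=O(P^{-1/4})$.

By Hoeffding's inequality, outside an event of probability $O(e^{-c'\sqrt P})$, with $c'>0$, we have $\|\hat\Phi-\mathbb I\|\le1/2$ and $|\mathbf m|\le P^{-1/4}/2$. In that case $\mathbf w=\hat\Phi^{-1}\mathbf m$. The fourth moments of $\mathbf m$ and $\hat\Phi-\mathbb I$ are $O(P^{-2})$, so $\E|\mathbf w-\mathbf m|^2$ and $\E|\mathbf w|^4$ are $O(P^{-2})$. Since $\E|\mathbf m|^2=\eR N/P$,
\[
\gap=2\eR N/P+O(P^{-3/2}).
\]

By the central limit theorem and the convergence of second moments, $\sqrt P\,g_{\vartheta^*}$ can be coupled to $g_\infty=-2r\,\pmb\zeta\cdot\pmb\phi$ with root mean square distance $\kappa_P\to0$. Here $\pmb\zeta$ is centred Gaussian with covariance $\eR\mathbb I$. The functions $r\phi_\alpha/\sqrt{\eR}$ are orthonormal. Hence $g_\infty$ has $N$ independent Gaussian modes, each of variance $4(\eR)^2$, and its rate-distortion function is \cite{cover}
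\[
R_\infty(q)=\frac N2\max\left\{0,\ln\frac{4N(\eR)^2}{q}\right\}.
\]
The integral of $R_\infty$ is $2N^2(\eR)^2$.

The coupling and data processing give $R(q/P)\ge R_\infty((\sqrt q+\kappa_P)^2)$. Since $PM\gap\to0$, Fatou's lemma yields
\[
\liminf_{P\to\infty}\ P^2\cdot\frac2P\int_{M\gap}^\infty R(q)\,dq\ \ge\ (2\eR N)^2 .
\]
The right side is the limit of $P^2\gap^2$, and Theorem~\ref{lower} supplies the opposite inequality. \qed

\subsection*{Proof of Theorem~\ref{teacher}}

Let $\Psi$ be the $P\times K$ matrix with entries $\psi_a(\mathbf x_\mu)$, let $\pmb\xi$ be the noise vector, and put $F_a=\langle f^*,\psi_a\rangle$. The derivative in $\beta_a$ of the joint log-density of teacher and data is $(\Psi^\top\pmb\xi)_a/\sigma-\beta_a/\lambda_a$. Its conditional mean given $\T$ is zero. Since the rule sees only $\T$,
\begin{equation}
\E\left[\mathbf F\cdot\Psi^\top\pmb\xi\right]=\sigma\Nl .
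\label{score}
\end{equation}
This is the score identity used in fingerprinting arguments \cite{cai}.

Draw fresh inputs $\mathbf x'_1,\dots,\mathbf x'_P$, with matrix $\Psi'$. Put $\Lambda=(1+\delta)P$, and let $\mathcal E$ be the event that $\Psi^\top\Psi$ and $\Psi'^\top\Psi'$ both have operator norm at most $\Lambda$.

The matrix Chernoff bound \cite{tropp} applies to a sum of independent positive semidefinite $K\times K$ matrices of norm at most $B$, with total mean $P\,\mathbb I$. It states that the norm of the sum exceeds $(1+\delta)P$ with probability at most $Ke^{-\delta^2P/(3B)}$. Hence
\[
p:=\Pr(\mathcal E^c)\le2KP^{-10}.
\]

The matrix $Q=\mathbf 1_{\mathcal E}\Psi'\Psi^\top/\Lambda$ is a contraction. With an independent standard Gaussian vector $\pmb\xi''$, set
\[
\pmb\xi'=Q\pmb\xi+(\mathbb I-QQ^\top)^{1/2}\pmb\xi''.
\]
Given the teacher and all the inputs, $\pmb\xi'$ is standard Gaussian. The dataset $\T'$ with inputs $\mathbf x'_\mu$ and labels $f_{\mathrm T}(\mathbf x'_\mu)+\sigma\xi'_\mu$ therefore has the law of $\T$.

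Let $h_\mu=(f^*-f_{\mathrm T})(\mathbf x'_\mu)$. The fresh inputs are independent of $(f^*,f_{\mathrm T})$, so
\[
\E L_{\T'}(\vartheta^*)=\frac1P\E|\sigma\pmb\xi'-\mathbf h|^2
=\eg-\frac{2\sigma}{P}\E[\mathbf h\cdot Q\pmb\xi].
\]
Lemma~\ref{exchange} now gives
\begin{equation}
\gap+\eta\ge\frac{2\sigma}{P\Lambda}\,
\E\left[\mathbf 1_{\mathcal E}\,\mathbf h^\top\Psi'\Psi^\top\pmb\xi\right].
\label{plant}
\end{equation}

Remove the indicator and average over the fresh inputs. This replaces $(\Psi'^\top\mathbf h)_a$ by $P(F_a-\langle f_{\mathrm T},\psi_a\rangle)$. The teacher term is uncorrelated with $\Psi^\top\pmb\xi$, so by Eq.~\eqref{score} the expectation equals $P\sigma\Nl$.

It remains to bound the contribution of $\mathcal E^c$. We have $\E|\mathbf h|^2\le P\eg$, the entries of $\Psi'\Psi^\top$ are at most $B$ in absolute value, and $\pmb\xi$ is independent of the inputs. By Cauchy--Schwarz, the contribution is at most $\sqrt{P\eg}\,PB\sqrt p$ in absolute value. Since $K\le B\le P/20$, it changes the right side of Eq.~\eqref{plant} by at most $\sigma\sqrt{\eg}\,P^{-4}$. \qed

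\end{document}
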